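\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Vor}{Vor}
\DeclareMathOperator{\capp}{cap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\title{Codimension Governs the Complexity of Voronoi Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Voronoi diagram of $n$ points in $\R^d$ can have $\Theta(n^{\lceil d/2\rceil})$ faces. We prove that when the points are drawn at random from a data manifold, the \emph{codimension} replaces the dimension in this bound. For every compact real-analytic manifold of dimension $k$ and codimension $c=d-k$, the expected number of faces is $\tilde O(n^{c/2+3})$. The manifold need not be generic, and the bound extends to all compact subanalytic sets. Conversely, for every $k$ and $c$ there is an algebraic manifold whose samples have $\Omega(n^{\lceil c/2\rceil})$ faces. The worst-case exponent is therefore half the codimension, up to an absolute additive constant. The same examples show that from codimension three on, every constraint in adversarial training with Voronoi constraints can be irredundant.

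\textbf{keywords:} Voronoi diagrams, codimension, upper bound theorem, adversarial training, high-dimensional geometry
\end{abstract}

\section{Introduction}

Adversarial training fits a model to the worst perturbation of each sample within a norm ball \citep{Madry18}. \citet{Khoury19} argued that balls are the wrong regions when the data lie on a manifold of high codimension, and proposed the Voronoi cells of the training set instead. The cells stretch along the directions normal to the manifold, and together they fill its tubular neighborhood. The price is combinatorial. A ball is one constraint, whereas a Voronoi cell is a polyhedron defined by $n-1$ constraints, and the whole diagram can have $\Theta(n^{\lceil d/2\rceil})$ faces. Khoury and Hadfield-Menell keep only a few constraints per cell, on the empirical grounds that most of them do not matter.

Their thesis is that codimension, more than dimension, makes robust learning hard. We ask whether the same is true of the diagram on which their method rests. Their picture of elongated cells suggests an answer. The slice of a cell by the normal space at its site is a polyhedron of dimension $c$, so it has $O(n^{\lfloor c/2\rfloor})$ faces. If cells were about as complex as these slices, the exponent of the diagram would not depend on the dimension $k$ of the manifold. However, a slice can miss most faces of its cell. An empty sphere may also be nearly tangent to the manifold along several large sets at once, with a different order of contact in each direction. To our knowledge no bound with an exponent independent of $k$ was known.

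This paper makes three contributions. First, we prove that a random sample of any compact subanalytic set of codimension $c$ has a Voronoi diagram of expected size $\tilde O(n^{c/2+3})$. Second, we show that the coefficient $1/2$ is optimal for every $k$. Third, we show that smoothness and dense sampling alone do not justify discarding Voronoi constraints: in every codimension $c\ge 3$ there are manifolds on which every two cells share a facet.

\section{Related Work}

\subsection{Adversarial Examples}

Several works replace a fixed perturbation radius by regions adapted to the data. Besides \citet{Khoury19}, \citet{Bhattacharjee21} use the Voronoi cell of a point against the support of the other class, and \citet{Chowdhury21} use balls scaled by the distance to the other class. \citet{Yang20} attack nearest neighbor classifiers by searching their convex decision regions. These works concern consistency, robustness and algorithms. Our subject is the combinatorial complexity of the regions.

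\subsection{Voronoi Diagrams of Manifold Samples}

The bound $O(n^{\lceil d/2\rceil})$ follows from the upper bound theorem of \citet{McMullen70}; see \citet{Klee80}. Random points in a ball have linear expected complexity \citep{Dwyer91}. Most results for manifolds concern surfaces in $\R^3$. Random samples have near-linear complexity on polyhedra \citep{Golin02} and on generic smooth surfaces \citep{Attali03,Devillers19}. They have complexity $\Theta(n\log n)$ on a cylinder \citep{Devillers08} and $\tilde O(n^{3/2})$ on any fixed surface \citep{Erickson05}.

The closest result in arbitrary dimension is due to \citet{Amenta12}. They bound the complexity of well-spaced samples of a $k$-dimensional polyhedron by $O(n^{(d+1-j)/k})$, where $j=\lceil (d+1)/(k+1)\rceil$. Their argument uses flatness, and Theorem~\ref{thm:lower} shows that their exponent fails for curved manifolds. Work on manifold reconstruction usually avoids the full diagram and studies its restriction to tangent spaces \citep{Boissonnat14} or to the manifold \citep{Shewchuk26}. An adversary leaves the manifold, so we need the full diagram.

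We borrow several ideas. Counting configurations with small caps follows \citet{Clarkson89}, and normalizing each cap by an affine map goes back to \citet{Barany88}. Our final count is modeled on tangential projection in the theory of secant varieties \citep{Zak93} and on Nakayama's lemma. Our volume estimates are of the kind developed by \citet{Yomdin04}.

\section{The Geometry of Data}

We model the data as lying on a compact subanalytic set $\M\subset\R^d$ of dimension $k\ge1$, which we call the \emph{data manifold}. This class contains all compact real-analytic manifolds and all compact semialgebraic sets. It also contains the image of a cube under any network with ReLU, sigmoid or tanh activations. It is closed under finite unions, so $\M$ may consist of several class manifolds. Boundaries and singularities are allowed. The \emph{codimension} is $c=d-k$.

The training set $X$ consists of $n$ independent samples from a distribution $\mu$ on $\M$. We assume that the density of $\mu$ with respect to $k$-dimensional volume lies between two positive constants. The Voronoi cell of $x\in X$ is
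\begin{equation}
\Vor x=\{x'\in\R^d:\ \|x'-x\|_2\le\|x'-z\|_2\ \text{ for all } z\in X\setminus\{x\}\}.
\label{equ:cell}
\end{equation}
We write $|\Vor X|$ for the number of faces of all dimensions in the Voronoi diagram. It equals the number of cells in the Delaunay subdivision of $X$. It also bounds the number of faces in the decision boundary of the nearest neighbor classifier, for every labeling.

\begin{defin}[Voronoi exponent]
The exponent $\alpha(k,c)$ is the infimum of all $\alpha$ such that $\E|\Vor X|=O(n^\alpha)$ for every data manifold $\M$ of dimension $k$ and codimension $c$, and every $\mu$ as above.
\end{defin}

Throughout, $\M$ and $\mu$ are fixed while $n$ grows, and implied constants may depend on them. The notation $\tilde O$ hides powers of a logarithm.

\section{The Complexity of Voronoi Constraints}

The upper bound theorem gives $\alpha(k,c)\le\lceil (k+c)/2\rceil$. Our main result removes the dependence on $k$.

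\begin{theorem}
\label{thm:main}
For all $k\ge 1$ and $c\ge0$,
\[
\lceil c/2\rceil\ \le\ \alpha(k,c)\ \le\ c/2+3 .
\]
\end{theorem}

Theorem~\ref{thm:main} is a consequence of Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with the trivial bound $|\Vor X|\ge n$. Both theorems are proved in Appendix~\ref{sec:proofs}.

\begin{theorem}
\label{thm:upper}
Let $\M\subset\R^d$ be a data manifold of dimension $k$ and codimension $c$. Then
\begin{equation}
\E|\Vor X|=O\!\left(n^{\min\{c+1,\ c/2+3\}}\,\log^{(k+1)(d+1)}n\right).
\end{equation}
\end{theorem}

For a manifold of dimension $90$ in $\R^{100}$, for example, the exponent falls from $50$ to $8$. The next theorem shows that it cannot fall below $5$. The construction rotates a moment curve about a $c$-dimensional axis. For $c\ge2$ let
\begin{equation}
\Pi=\left\{(x,s,s^2,\dots,s^c)\in\R^k\times\R^c:\ \|x\|_2^2+s^2+s^4+\dots+s^{2c}-s^{c+1}=R\right\},
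\end{equation}
where $R>0$ is a regular value of the polynomial on the left. Then $\Pi$ is a compact algebraic $k$-manifold without boundary.

\begin{theorem}
\label{thm:lower}
Let $X$ be a random sample of $\Pi$. Almost surely, every nonempty set of at most $\lceil c/2\rceil$ samples is the set of nearest samples of some point of $\R^d$. Hence $|\Vor X|\ge\binom{n}{\lceil c/2\rceil}$. If $c\ge3$, then for every $x\in X$ all $n-1$ constraints in Equation~\ref{equ:cell} are irredundant.
\end{theorem}

So for $c\ge3$, discarding even one constraint changes the region available to the adversary on $\Pi$, however large the sample is. A justification for pruning constraints must either assume more about the data or settle for approximate cells.

\section{Counting the Motions of an Empty Ball}

We now describe the idea behind Theorem~\ref{thm:upper}. This section is informal, and the appendix does not rely on it.

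The circumscribed ball of a typical Delaunay simplex cuts a \emph{cap} of mass about $\epsilon=1/n$ from $\M$. The simplices with such small caps form a subanalytic set. Up to logarithms, the volume of this set is carried by a single analytic chart. In that chart, each vertex can move on its own through a region of volume about $\epsilon$. Larger motions require the vertices to move together. Say that a motion has \emph{rate} $r\in[0,1]$ if it carries the simplex through $n^r$ essentially different positions. The exponent we seek is the sum of the rates of a basis of motions.

Let $m(\theta)$ be the number of these motions with rate above $\theta$. The $k$ directions tangent to $\M$ at a vertex account for a total rate of at most one. This leaves $c$ directions and gives the exponent $c+1$.

The factor $1/2$ comes from a pairing. A motion of rate above $1-\theta$ forces some vertex to lie in a thin sheet of the cap. Such a motion uses up two directions: the direction in which the sheet moves, and the position of the sheet itself. No motion of rate above $\theta$ can use the second direction. This suggests that
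\begin{equation}
m(\theta)+m(1-\theta)\ \lesssim\ c,
\end{equation}
and integrating over $0<\theta<1/2$ gives $c/2+O(1)$.

The main difficulty is that, after a thin simplex is normalized, many motions could hide inside the tangent space. We rule this out by a positivity property. A vertex that travels far must leave the original cap, since the cap would otherwise be too large.

\section{Conclusions}

For random samples of a data manifold, the worst-case exponent of the Voronoi diagram is $c/2+O(1)$. The number of normal directions, which motivates Voronoi constraints, also determines how complex they can be.

We have not determined the additive constant. The normal slices suggest the bound $\tilde O(n^{\lfloor c/2\rfloor+1})$, and we conjecture that it always holds. Our proof gives no explicit dependence of the constants on $\M$. It does not cover manifolds that are merely $C^\infty$, or norms other than $\|\cdot\|_2$.

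\begin{thebibliography}{99}
\small
\bibitem[Amenta et~al.(2012)]{Amenta12} N.~Amenta, D.~Attali, and O.~Devillers. A tight bound for the Delaunay triangulation of points on a polyhedron. \emph{Discrete Comput. Geom.}, 48, 2012.
\bibitem[Attali et~al.(2003)]{Attali03} D.~Attali, J.-D.~Boissonnat, and A.~Lieutier. Complexity of the Delaunay triangulation of points on surfaces: the smooth case. In \emph{SoCG}, 2003.
\bibitem[B\'ar\'any and Larman(1988)]{Barany88} I.~B\'ar\'any and D.~G.~Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.
\bibitem[Bhattacharjee and Chaudhuri(2021)]{Bhattacharjee21} R.~Bhattacharjee and K.~Chaudhuri. Consistent non-parametric methods for maximizing robustness. In \emph{NeurIPS}, 2021.
\bibitem[Boissonnat and Ghosh(2014)]{Boissonnat14} J.-D.~Boissonnat and A.~Ghosh. Manifold reconstruction using tangential Delaunay complexes. \emph{Discrete Comput. Geom.}, 51, 2014.
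\bibitem[Chowdhury and Urner(2021)]{Chowdhury21} S.~Chowdhury and R.~Urner. On the (un-)avoidability of adversarial examples. arXiv:2106.13326, 2021.
\bibitem[Clarkson and Shor(1989)]{Clarkson89} K.~L.~Clarkson and P.~W.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.
\bibitem[Devillers and Dum\'enil(2019)]{Devillers19} O.~Devillers and C.~Dum\'enil. A Poisson sample of a smooth surface is a good sample. In \emph{EuroCG}, 2019.
\bibitem[Devillers et~al.(2008)]{Devillers08} O.~Devillers, J.~Erickson, and X.~Goaoc. Empty-ellipse graphs. In \emph{SODA}, 2008.
\bibitem[van den Dries and Miller(1996)]{Dries96} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\bibitem[Dwyer(1991)]{Dwyer91} R.~A.~Dwyer. Higher-dimensional Voronoi diagrams in linear expected time. \emph{Discrete Comput. Geom.}, 6, 1991.
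\bibitem[Erickson(2005)]{Erickson05} J.~Erickson. Dense point sets have sparse Delaunay triangulations. \emph{Discrete Comput. Geom.}, 33, 2005.
\bibitem[Golin and Na(2002)]{Golin02} M.~J.~Golin and H.-S.~Na. The probabilistic complexity of the Voronoi diagram of points on a polyhedron. In \emph{SoCG}, 2002.
\bibitem[Khoury and Hadfield-Menell(2019)]{Khoury19} M.~Khoury and D.~Hadfield-Menell. Adversarial training with Voronoi constraints. arXiv:1905.01019, 2019.
\bibitem[Klee(1980)]{Klee80} V.~Klee. On the complexity of $d$-dimensional Voronoi diagrams. \emph{Arch. Math.}, 34, 1980.
\bibitem[Madry et~al.(2018)]{Madry18} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.
\bibitem[McMullen(1970)]{McMullen70} P.~McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 17, 1970.
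\bibitem[Paw{\l}ucki(1984)]{Pawlucki84} W.~Paw{\l}ucki. Le th\'eor\`eme de Puiseux pour une application sous-analytique. \emph{Bull. Polish Acad. Sci. Math.}, 32, 1984.
\bibitem[Shewchuk(2026)]{Shewchuk26} J.~R.~Shewchuk. Better sampling bounds for restricted Delaunay triangulations and a star-shaped property for restricted Voronoi cells. arXiv:2603.19826, 2026.
\bibitem[Yang et~al.(2020)]{Yang20} Y.-Y.~Yang, C.~Rashtchian, Y.~Wang, and K.~Chaudhuri. Robustness for non-parametric classification: a generic attack and defense. In \emph{AISTATS}, 2020.
\bibitem[Yomdin and Comte(2004)]{Yomdin04} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\bibitem[Zak(1993)]{Zak93} F.~L.~Zak. \emph{Tangents and Secants of Algebraic Varieties}. AMS, 1993.
\end{thebibliography}

\appendix

\section{Omitted Proofs}
\label{sec:proofs}

\subsection{Tools from Subanalytic Geometry}

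\emph{Definable} means globally subanalytic. We use four standard facts \citep{Dries96}.
\begin{itemize}
\item Definable sets and families have decompositions into finitely many analytic cells.
\item A point can be chosen definably from each nonempty member of a definable family.
\item The members of a definable family have a bounded number of connected components.
\item A definable function of $\epsilon$ either vanishes for all small $\epsilon>0$, or is asymptotic to $a\epsilon^h$ with $a\ne0$ and $h$ rational.
\end{itemize}

A \emph{series} on a connected open set $U$ is a function of the form $\epsilon^aG(y,\epsilon^{1/q})$, where $a$ is rational, $q$ is a positive integer, and $G$ is analytic near $U\times\{0\}$. Its \emph{order}, written $\ord$, is the least power of $\epsilon$ whose coefficient is not identically zero. The order of a vector is the least order of its entries. We use the Puiseux theorem with parameters \citep{Pawlucki84}: a bounded definable function of $(y,\epsilon)$, with $y$ in an open box, agrees for small $\epsilon>0$ with a series on some smaller open box.

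\begin{lemma}
\label{lem:box}
Let $S_a$ be a definable family of subsets of a fixed bounded subset of $\R^N$. There is a definable function $V$ with $0\le V(a)\le\vol S_a$ such that, whenever $\vol S_a>0$,
\[
\vol S_a\le C\,V(a)\log^N(2+1/\vol S_a).
\]
For $V(a)>0$ there is also a definable family of injections $\gamma_a:(0,1)^N\to S_a$ whose Jacobian determinant equals $V(a)$ almost everywhere.
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Up to a null set, $S_a$ is a disjoint union of boundedly many cells $\{(x,s): x\in S_{a,j},\ l_j(a,x)<s<u_j(a,x)\}$. For $L>0$ let $S_{a,j,L}=\{x\in S_{a,j}:u_j-l_j\ge L\}$, and let $V'$ and $\gamma'$ be given by induction for this family. The injection
\[
(y,s)\mapsto\bigl(\gamma'(y),\ l_j(a,\gamma'(y))+Ls\bigr)
\]
maps into $S_a$ and has Jacobian determinant $LV'$. Choose $(j,L)$ definably so that $LV'$ is at least half its supremum, and call this value $V(a)$.

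Put $w=\vol S_a=\sum_j\int_0^C\vol S_{a,j,L}\,dL$. For a large constant $C'$, the range $L\le w/C'$ contributes at most $w/2$. So some $(j,L)$ satisfies $L\vol S_{a,j,L}=\Omega(w/\log(2+1/w))$. The inductive bound for this pair proves the claim.
\end{proof}

\begin{lemma}
\label{lem:vol}
Let $\Psi$ be an $\R^m$-valued series on $U$, and let $j<\infty$ be the least order of an $m\times m$ minor of $\partial\Psi/\partial y$. Then $\vol\Psi(U',\epsilon)=\Theta(\epsilon^j)$ for every closed box $U'\subset U$ with nonempty interior.
\end{lemma}

\begin{proof}
For the lower bound, restrict $\Psi$ to an $m$-dimensional coordinate box on which a minor of order $j$ has a nonvanishing leading coefficient. The fibers of this restriction are finite, hence of bounded size, and the area formula applies.

For the upper bound, choose a definable right inverse $s$ of $\Psi(\cdot,\epsilon)$ with values in $U'$. By the Cauchy--Binet formula, $1\le C\epsilon^j\sum_I|\det Ds_I|$ almost everywhere on the image, where $s_I$ consists of $m$ of the coordinates of $s$. Each $s_I$ has bounded range, and each of its values has boundedly many regular preimages. So each $\int|\det Ds_I|$ is bounded.
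\end{proof}

\subsection{Proof of Theorem 2}

Constants in this proof never depend on $n$, $\epsilon$ or $t$.

\subsubsection*{Step 1: Simplices with small caps}

We may assume that $\mu$ is not concentrated on a hyperplane. Otherwise we pass to the affine hull of its support, which lowers $c$ and preserves $|\Vor X|$. The sample then spans $\R^d$ affinely, except with probability $e^{-\Omega(n)}$.

Split $\M$ according to the coordinate $k$-plane onto which its tangent space has the largest projection, and apply cell decomposition. Up to a null set, $\M$ becomes a finite disjoint union of graphs of analytic maps with bounded derivatives. Translating their domains apart gives a bounded open definable set $Z\subset\R^k$ and a definable analytic parametrization $\phi:Z\to\M$. The matrix $D\phi$ is bounded and contains a $k\times k$ identity block. The pullback of $\mu$ is comparable to Lebesgue measure on $Z$.

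To break ties, choose a polynomial $P$ such that on no component of $Z$ is $P\circ\phi$ a linear combination of $1,\phi_1,\dots,\phi_d,\|\phi\|_2^2$. This is possible because each component excludes only a proper subspace of polynomials. For $0<t\le1$ let $g_t(x)=\|x\|_2^2+tP(x)$. Let $\mathcal T_t$ be the subdivision given by the lower convex hull of the points $(x,g_t(x))$, $x\in X$. Let $T(n)$ be the supremum over $t$ of its expected number of faces. For small $t$, $\mathcal T_t$ refines the Delaunay subdivision, so Fatou's lemma gives
\[
\E|\Vor X|\le T(n).
\]

A \emph{simplex} is a tuple $\sigma=(z_0,\dots,z_d)\in Z^{d+1}$ whose images under $\phi$ are affinely independent. Put $N=k(d+1)$, so that $\sigma\in\R^N$. Let $f_\sigma$ be $g_t$ minus its affine interpolant at the points $\phi(z_i)$, and let
\[
\capp(\sigma)=\{z\in Z: f_\sigma(\phi(z))<0\}.
\]
By the choice of $P$, the zero set of $f_\sigma\circ\phi$ is null. So when $X$ spans $\R^d$, $\mathcal T_t$ is almost surely a triangulation, whose $d$-simplices are those with no sample in their caps.

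Apply Lemma~\ref{lem:box} to the family of caps, and let $\X_{\epsilon,t}$ be the definable set of simplices with $V(\sigma,t)\le\epsilon$. The caps of simplices in $\X_{\epsilon,t}$ have volume $O(\epsilon\log^k(1/\epsilon))$. All other caps have volume greater than $\epsilon$.

\begin{lemma}
\label{lem:chart}
There are a rational $h\in[0,d+1]$, a definable function $t(\epsilon)$, and a definable family of injections $\sigma(\cdot,\epsilon):(0,1)^N\to\X_\epsilon:=\X_{\epsilon,t(\epsilon)}$ with Jacobian determinant $\Theta(\epsilon^h)$, such that the following hold with $H=d+1-h$.
\begin{enumerate}
\item[(a)] $T(n)=O(n^H\log^{(k+1)(d+1)}n)$.
\item[(b)] The projection of $\X_\epsilon$ that deletes any one vertex has volume $\tilde O(\epsilon^{h-1})$.
\item[(c)] Uniformly in $x\in\R^d$, the set of simplices in $\X_\epsilon$ that contain $x$ in their interior has volume $\tilde O(\epsilon^{d+1})$.
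\end{enumerate}
\end{lemma}

\begin{proof}
Taking $\epsilon=C\log n/n$ with $C$ large gives
\[
1\le T(n)\le O(n^{d+1})\sup_t\vol\X_{\epsilon,t}+o(1).
\]
Apply Lemma~\ref{lem:box} to the family $\X_{\epsilon,t}$, and choose $t(\epsilon)$ so that $V(\epsilon,t(\epsilon))$ is at least half its supremum over $t$. By the display, this function does not vanish for all small $\epsilon$, so it is $\Theta(\epsilon^h)$ for some $h\ge0$. Then $\sup_t\vol\X_{\epsilon,t}=O(\epsilon^h\log^N(1/\epsilon))$. The display now gives $h\le d+1$ and (a).

Next take $n=\lfloor 1/(\epsilon\log^k(1/\epsilon))\rfloor$. For each $\sigma\in\X_\epsilon$, all of $n$ independent samples satisfy $f_\sigma>0$ with probability $\Omega(1)$. So if $d$ of the samples form a tuple in the projection in (b), they span a face of $\mathcal T_{t(\epsilon)}$ with conditional probability $\Omega(1)$. The projection therefore has volume $O(T(n)/n^d)$, which proves (b). The same argument proves (c), because at most one simplex of $\mathcal T_{t(\epsilon)}$ contains $x$ in its interior.
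\end{proof}

It remains to prove that $H\le\min\{c+1,\ c/2+3\}$.

\subsubsection*{Step 2: The lattice of motions}

Restrict $y$ to an open box $U$ on which $t$, $z_i$, $\phi(z_i)$ and $D\phi(z_i)$ are series, where $\sigma(y,\epsilon)=(z_0,\dots,z_d)$. Let $K$ be the field of fractions of the ring of series on $U$. The order is a valuation on $K$. Put
\[
O=\{a\in K:\ord a\ge0\},\qquad \m=\{a\in K:\ord a>0\},\qquad \kappa=O/\m .
\]
We call elements of $O$ \emph{integral} and denote reduction modulo $\m$ by a bar. The field $\kappa$ consists of the quotients of analytic functions on $U$. Any finitely many elements of $K$ are series near a generic point of $U$, and the nonzero ones have nonvanishing leading coefficients there.

A \emph{lattice} is a finitely generated $O$-submodule of some $K^m$. Lattices are free, and inclusions between them have Smith normal forms. For a lattice $L$ of full rank, $\ord L$ is the order of the determinant of a basis. We will use the following observation twice.
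\begin{itemize}
\item[($\ast$)] The common kernel of $r$ linear forms on a lattice $L$ is a direct summand of corank at most $r$. So its image in any quotient of $L/\m L$ has codimension at most $r$.
\end{itemize}

For $\xi=(\xi_0,\dots,\xi_d)\in(K^k)^{d+1}$, let $\partial_\xi$ be the unique $K$-linear combination of the $\partial/\partial y_a$ with $\partial_\xi z_i=\xi_i$ for all $i$. Define $[\xi,\xi']$ by $\partial_{[\xi,\xi']}=[\partial_\xi,\partial_{\xi'}]$. Let $\D\subset O^N$ be the lattice spanned by the vectors $\partial\sigma/\partial y_a$. It is closed under brackets, and $\ord\D=h$. Differentiation in $y$ never lowers the order, so
\begin{equation}
\ord\partial_\xi a\ge\ord a\qquad\text{for all }\xi\in\D,\ a\in K.
\label{equ:mono}
\end{equation}
Let $B_i=\{\xi\in\D:\xi_l=0\text{ for }l\ne i\}$ be the motions of vertex $i$ alone. We also regard $B_i$ as a full-rank lattice in $O^k$. Put $B=B_0\oplus\dots\oplus B_d$.

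\begin{lemma}
\label{lem:B}
Each $B_i$ has order $1$, and $B$ is closed under brackets.
\end{lemma}

\begin{proof}
The image of $\D$ under deletion of vertex $i$ has order $h-\ord B_i$. By Lemmas~\ref{lem:vol} and~\ref{lem:chart}(b), this is at least $h-1$. So $\ord B_i\le1$.

Let $\hat x_i=(\phi(z_i),1)\in K^{d+1}$, and let $\beta_0,\dots,\beta_d$ be the dual basis. For $\xi\in B_i$ we have $\partial_\xi\beta_l=-\beta_l(\partial_\xi\hat x_i)\,\beta_i$. So Equation~\ref{equ:mono} gives
\begin{equation}
\ord\beta_l(\partial_\xi\hat x_i)\ge\ord\beta_l-\ord\beta_i\qquad\text{for all } l.
\label{equ:beta}
\end{equation}
Let $E$ be the matrix with columns $\epsilon^{\ord\beta_i}\hat x_i$. Let $\mathcal S$ be the lattice of those $\xi\in\D$ for which $\partial_\xi$ preserves $EO^{d+1}$. It is closed under brackets, and it contains $B$ by Equation~\ref{equ:beta}. We show that $\ord\mathcal S\ge d+1$. This forces $B=\mathcal S$ and $\ord B_i=1$.

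Choose a basis $\xi^1,\dots,\xi^N$ of $\D$ and numbers $s_a\ge0$ such that the $\epsilon^{s_a}\xi^a$ form a basis of $\mathcal S$. Consider $\Psi(y,\lambda)=E\lambda$, for $y$ in a closed box $U'\subset U$ and $\lambda\in[1,2]^{d+1}$. After a change of basis in $GL_N(O)$, the Jacobian matrix of $\Psi$ consists of the columns of $E$ and the columns $(\partial_{\xi^a}E)\lambda\in\epsilon^{-s_a}EO^{d+1}$. By Lemma~\ref{lem:vol}, the image of $\Psi$ has volume $O(\epsilon^{\ord\det E-\sum s_a})$.

For each point $p$ of the image, Lemma~\ref{lem:chart}(c) shows that $\{y:p\in E[1,2]^{d+1}\}$ has volume $\tilde O(\epsilon^{d+1-h})$. By Fubini's theorem,
\[
\Omega(\epsilon^{\ord\det E})=\int_{U'}|\det E|\,dy=\tilde O\bigl(\epsilon^{\ord\det E-\sum s_a+d+1-h}\bigr).
\]
Hence $\ord\mathcal S=h+\sum s_a\ge d+1$.
\end{proof}

Choose a basis $\zeta^1,\dots,\zeta^N$ of $B$ and \emph{rates} $r_a\ge0$ such that the $\epsilon^{-r_a}\zeta^a$ form a basis of $\D$. Since $B_i\subset O^k$ has order $1$, we have $\epsilon\D\subset\epsilon O^N\subset B$. So $r_a\le1$. Let $m(\theta)$ be the number of rates greater than $\theta$. Then
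\begin{equation}
H=\ord B-\ord\D=\sum_ar_a=\int_0^1m(\theta)\,d\theta .
\label{equ:H}
\end{equation}

\subsubsection*{Step 3: A moving frame}

Let $\psi=(\phi,1,g_t\circ\phi)$, $p_i=\psi(z_i)\in K^{d+2}$ and $p_*=(0,\dots,0,1)$. Write $\e_0,\dots,\e_d,\e_*$ for the standard basis of $K^{d+2}$.

\begin{lemma}
\label{lem:frame}
There are rationals $\omega_0,\dots,\omega_d,\omega_*$ with $\min_{0\le i\le d}\omega_i=0$ such that the matrices
\[
F=\bigl[\epsilon^{\omega_0}p_0,\dots,\epsilon^{\omega_d}p_d,\ \epsilon^{\omega_*}p_*\bigr],\qquad \Omega_\xi=F^{-1}\partial_\xi F
\]
have two properties. First, $\Omega_\xi$ is integral for every $\xi\in B$. Second, for each $l$ there is $\xi^{(l)}\in B_l$ such that $\e_*^\top\Omega_{\xi^{(l)}}\e_l$ has order zero.
\end{lemma}

\begin{proof}
The basis dual to $p_0,\dots,p_d,p_*$ is $\beta_0,\dots,\beta_d,f$, where the $\beta_l$ ignore the last coordinate and $f\circ\psi=f_\sigma\circ\phi$. For $\xi\in B_i$ we have $\partial_\xi f=-f(\partial_\xi p_i)\beta_i$. Put
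\[
\eta_i=\min_{\xi\in B_i}\ord f(\partial_\xi p_i).
\]
This is finite. Otherwise $f_\sigma$ would stay fixed as $z_i$ ranges over an open set, and $f_\sigma\circ\phi$ would vanish on that set.

Let $\xi\in B_i$ attain $\eta_i$, and let $\xi'\in B_l$ with $l\neq i$. Since $\partial_\xi p_l=0$,
\[
\partial_\xi\bigl(f(\partial_{\xi'}p_l)\bigr)=-f(\partial_\xi p_i)\,\beta_i(\partial_{\xi'}p_l)+f(\partial_{[\xi,\xi']}p_l).
\]
The left side has order at least $\eta_l$ by Equation~\ref{equ:mono}. So does the last term, by Lemma~\ref{lem:B}. Hence $\ord\beta_i(\partial_{\xi'}p_l)\ge\eta_l-\eta_i$. By Equation~\ref{equ:beta} this also holds for $i=l$. Both properties follow on taking $\omega_*=\max_i\eta_i$ and $\omega_i=\omega_*-\eta_i$.
\end{proof}

Note that $\Omega_\xi\e_*=0$, and that $\Omega_\xi\e_i$ is a linear function of $\xi_i$ alone. Put $\Lambda=O^{d+2}$ and $W=\kappa^{d+2}$, and define
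\[
\nabla_\xi u=F^{-1}\partial_\xi(Fu)=\partial_\xi u+\Omega_\xi u .
\]
For $\xi\in B$ this operator preserves $\Lambda$.

For rational $\theta\in[0,1)$, let $G_\theta$ be the $O$-span of the $\zeta^a$ with $r_a>\theta$. Then $G_\theta\subset B\cap\epsilon^\theta\m\D$. For $\zeta\in G_\theta$ and $u\in\Lambda$, Equation~\ref{equ:mono} gives $\overline{\nabla_\zeta u}=\bar\Omega_\zeta\bar u$. Let
\[
\g_\theta=\{\bar\Omega_\zeta:\zeta\in G_\theta\},
\]
which is a $\kappa$-space of linear operators on $W$. These spaces have two properties.
\begin{itemize}
\item \emph{Every sufficiently long product of operators in $\g_0$ is zero.} Let $r$ be the least positive rate. Applying $j$ operators $\nabla_\zeta$ with $\zeta\in G_0$ to a vector of $\Lambda$ gives a vector of order at least $jr-C$, where $C$ depends only on $F$.
\item \emph{For $\theta>0$, the operators in $\g_\theta$ commute with those in $\g_{1-\theta}$.} If $\zeta\in G_\theta$ and $\zeta'\in G_{1-\theta}$, then $[\zeta,\zeta']\in\epsilon\m\D\subset\m B$, and $[\nabla_\zeta,\nabla_{\zeta'}]=\nabla_{[\zeta,\zeta']}$.
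\end{itemize}

\subsubsection*{Step 4: Positivity}

\begin{lemma}
\label{lem:pos}
Let $\zeta,\zeta'\in G_0$, and put $Y=\bar\Omega_\zeta$ and $A=\bar\Omega_{\zeta'}$. Suppose that $\zeta_i\notin\m B_i$, and let $j\geq 0$ be the largest integer with $Y^j\e_i\ne0$. Then $j$ is even and $j\ge2$. Moreover, at a generic point of $U$,
\[
\e_*^\top\exp(RA)\,Y^j\e_i>0\qquad\text{for all }R\in\R.
\]
\end{lemma}

\begin{proof}
Fix a generic $y^0\in U$, evaluate $Y$ and $A$ there, and put $F_0=F(y^0,\epsilon)$. We regard the derivations used below as vector fields near $y^0$, analytic in $(y,\epsilon^{1/q})$. Call a real row vector $\ell$ \emph{shallow} if it is a positive multiple of
\[
\lim_{\epsilon\to0}\e_*^\top F(y(\epsilon),\epsilon)^{-1}F_0
\]
for some choice of points $y(\epsilon)$ near $y^0$. Recall that $\e_*^\top F^{-1}=\epsilon^{-\omega_*}f$.

\emph{Claim 1. The shallow vectors contain a neighborhood of $\e_*^\top\exp(RA)$.}

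Flow from $y^0$ along $\partial_{\zeta'}$ for time $-R$. The point moves by $o(1)$, so $F_0^{-1}F\to\exp(-RA)$. Then flow for unit time along $\sum_ls_l\partial_{\xi^{(l)}}$, where $s\in\R^{d+1}$ is small. The limit becomes $\exp(-RA)J(s)$, where $J$ is smooth and $J(s)=I+\sum_l s_l\bar\Omega_{\xi^{(l)}}+O(\|s\|^2)$. So $\e_*^\top J(s)^{-1}\exp(RA)$ is shallow. By Lemma~\ref{lem:frame}, the derivative of $\e_*^\top J(s)^{-1}$ in $s_l$ at $s=0$ is a nonzero multiple of $\e_l^\top$. Scaling supplies the direction $\e_*^\top$, and the inverse function theorem proves the claim.

\emph{Claim 2. Every shallow $\ell$ satisfies $(\pm1)^j\,\ell\,Y^j\e_i\ge0$ for both signs.}

Complete $\zeta_i$ to a basis $b_1,\dots,b_{k-1},\zeta_i$ of $B_i$. For $l>j$, the order of $\nabla_\zeta^l\e_i$ is positive and is at least $lr-C$. So there is a rational $\delta>0$ such that $k\delta<r$ and $\ord\nabla_\zeta^l\e_i>lk\delta$ for all $l>j$.

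For $(s,S)\in(-3,3)^{k-1}\times(-3,3)$, flow from $y^0$ for unit time along $\epsilon^\delta\sum_a s_a\partial_{b_a}$, and then for time $S$ along $\epsilon^{-k\delta}\partial_\zeta$. Both fields vanish at $\epsilon=0$, so the endpoint $y'$ is a series in $(s,S)$. Taylor expansion along the two flows gives
\begin{align}
F_0^{-1}F(y',\epsilon)\e_i
&=\exp\Bigl(\epsilon^\delta\sum_a s_a\nabla_{b_a}\Bigr)\sum_{l\ge0}\frac{S^l\epsilon^{-lk\delta}}{l!}\nabla_\zeta^l\e_i\,\Big|_{y^0}\notag\\
&=\epsilon^{-jk\delta}\Bigl(\frac{S^j}{j!}Y^j\e_i+o(1)\Bigr),
\label{equ:flow}
\end{align}
uniformly on compact sets. At the origin, the Jacobian determinant of $(s,S)\mapsto z_i(y',\epsilon)$ has order
\[
\ord B_i+(k-1)\delta-k\delta=1-\delta.
\]
By Lemma~\ref{lem:vol}, this map sends each of the two boxes $[0,1]^{k-1}\times\pm[1,2]$ onto a set of volume $\Omega(\epsilon^{1-\delta})$.

If the claim failed for one of the signs, Equation~\ref{equ:flow} would place the corresponding set inside the cap of $\sigma(y(\epsilon),\epsilon)$ for small $\epsilon$. That cap has volume $\tilde O(\epsilon)$, a contradiction.

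A nonzero linear form that is nonnegative on an open set is positive there. So the two claims give $(\pm1)^j\e_*^\top\exp(RA)Y^j\e_i>0$ for both signs. Hence $j$ is even. Finally $j\ne0$, because $\e_*^\top\e_i=0$.
\end{proof}

If $\zeta_i\in\m B_i$, then $\bar\Omega_\zeta\e_i=0$. Otherwise $\bar\Omega_\zeta\e_i\ne0$ by the lemma. It follows that $\dim\g_\theta=m(\theta)$.

Now put $\one=\e_0+\dots+\e_d$. Let $Y\in\g_0$ be nonzero, and let $j$ be the largest integer with $Y^j\ne0$. We sum Lemma~\ref{lem:pos} over the vertices with $Y^j\e_i\neq 0$. For each $A\in\g_0$, at a generic point, this gives
\begin{equation}
j\ge2\qquad\text{and}\qquad\e_*^\top\exp(RA)\,Y^j\one>0\quad\text{for all }R\in\R .
\label{equ:pos}
\end{equation}
In particular $Y^2\one\ne0$, and so $Y\one\notin\kappa\e_*$.

\subsubsection*{Step 5: Pairing the rates}

We first describe the tangent space at a vertex $i$. Choose a basis $b_1,\dots,b_k$ of $O^k$ and numbers $0\le v_1\le\dots\le v_k$ such that the $\epsilon^{v_j}b_j$ form a basis of $B_i$. Then $\sum_jv_j=1$. Set $v_j=0$ for $j\le0$. The vectors
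\[
\tau_j=\epsilon^{\omega_i+v_j}F^{-1}D\psi(z_i)\,b_j
\]
lie in $\Lambda$ by Lemma~\ref{lem:frame}. Let $T_i$ be the $K$-span of $\e_i,\tau_1,\dots,\tau_k,\e_*$. \emph{It has codimension $c$ in $K^{d+2}$.}

Let $\pi$ delete the last coordinate. The matrix $[\hat x_i,\ \pi D\psi(z_i)]$ is integral and has a maximal minor equal to $\pm1$. So for $u=a_0\e_i+\sum_ja_j\tau_j+a_*\e_*$,
\begin{equation}
\ord\pi Fu=\omega_i+\min_{0\le j\le k}(\ord a_j+v_j).
\label{equ:level}
\end{equation}
For rational $\omega\ge0$, let $\Lambda^\omega=\{u\in\Lambda:\ord\pi Fu\ge\omega\}$. Let $W^\omega$ and $Q_i^\omega$ be the images in $W$ of $\Lambda^\omega$ and $T_i\cap\Lambda^\omega$. Then
\begin{equation}
\dim W^\omega/Q^\omega_i\le c,\qquad\e_*\in Q_i^\omega,\qquad\e_l\in W^{\omega_l},\qquad\g_\theta W\subset W^\theta .
\label{equ:facts}
\end{equation}
The first statement is ($\ast$), and the next two are immediate. The last follows from Equation~\ref{equ:mono}, because $\pi F$ is integral.

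Fix a vertex with $\omega_i=0$, and let $\rho(\theta)$ be the number of its exponents $v_1,\dots,v_k$ that are at least $\theta$. Then $\int_0^1\rho=1$. Let $\theta>0$ and $u\in T_i\cap\Lambda^\theta$. By Equation~\ref{equ:level}, $a_j\in\m$ for every $0\le j\le k$ with $v_j<\theta$. So $\dim Q_i^\theta\le\rho(\theta)+1$, and therefore
\begin{equation}
\dim W^\theta/\kappa\e_*\le c+\rho(\theta).
\label{equ:thin}
\end{equation}
The map $Y\mapsto Y\one$ embeds $\g_\theta$ in this quotient. So $m(\theta)\le c+\rho(\theta)$, and Equation~\ref{equ:H} gives $H\le c+1$.

To halve the coefficient of $c$ we need a lemma of linear algebra.

\begin{lemma}
\label{lem:nak}
Let $\mathfrak a\subset\mathfrak b$ be spaces of operators on $W$. Suppose that $\mathfrak a$ commutes with $\mathfrak b$, and that all sufficiently long products of operators in $\mathfrak b$ vanish. Let $Q\subset W'$ be subspaces of $W$ such that
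\begin{enumerate}
\item[(i)] $\mathfrak bQ\subset Q$ and $\mathfrak bW\subset W'$;
\item[(ii)] $Y\one\notin Q$ for every nonzero $Y\in\mathfrak b$;
\item[(iii)] every standard basis vector $\e$ with $\mathfrak a\e\ne0$ lies in $W'$ and has $\dim\mathfrak a\e=1$.
\end{enumerate}
Then $\dim\mathfrak a+\dim\mathfrak b\le\dim W'/Q$.
\end{lemma}

\begin{proof}
Let $L=Q+\mathfrak bW\subset W'$. By (ii), $\dim L/Q\ge\dim\mathfrak b$. Among the basis vectors with $\mathfrak a\e\neq0$, choose a maximal set $I$ that is independent modulo $L$. By (iii), $|I|\le\dim W'/L$. So it suffices to show that $\dim\mathfrak a\le|I|$.

Suppose not. By (iii), some nonzero $A\in\mathfrak a$ kills $I$. Then $W=\ker A+L$, and so $AW=AL\subset Q+\mathfrak b\,AW$. Iterating this inclusion gives $AW\subset Q$, which contradicts (ii).
\end{proof}

\begin{lemma}
\label{lem:pair}
For every rational $\theta\in(0,1/2)$,
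\[
m(\theta)+m(1-\theta)\le c+\max\{4,\rho(\theta)\}.
\]
\end{lemma}

\begin{proof}
Call vertex $i$ \emph{active} if $\g_{1-\theta}\e_i\ne0$. For an active vertex, some element of $\epsilon^{1-\theta}\m O^k$ lies outside $\m B_i$. Its exponents therefore satisfy
\begin{equation}
v_k>1-\theta,\qquad v_1+\dots+v_{k-1}<\theta .
\label{equ:sheet}
\end{equation}
So for every $\zeta\in G_\theta$, the component $\zeta_i$ is a multiple of $\epsilon^{v_k}b_k$ modulo $\m B_i$. Hence $\g_\theta\e_i=\g_{1-\theta}\e_i=\kappa\bar\tau_k$.

\emph{Case 1: every active vertex has $\omega_i\ge\theta$.} Apply Lemma~\ref{lem:nak} with $\mathfrak a=\g_{1-\theta}$, $\mathfrak b=\g_\theta$, $Q=\kappa\e_*$ and $W'=W^\theta$. Equation~\ref{equ:thin} gives the bound $c+\rho(\theta)$.

\emph{Case 2: some active vertex has $\omega_i<\theta$.} Let $i$ be an active vertex with the least $\omega_i$, and use its $b_j$, $v_j$ and $\tau_j$. Put $Q=Q_i^{\omega_i}$ and $W'=W^{\omega_i}$. By Equation~\ref{equ:facts}, $W'$ contains $\g_\theta W$ and the basis vectors of all active vertices, and $\dim W'/Q\le c$.

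Let $\mathfrak b$ consist of the operators $\bar\Omega_\zeta$ with $\zeta\in G_\theta$ and $\zeta_i$ in the $K$-span of $b_1,\dots,b_{k-2}$. For $k\le2$ this span is zero. Define $\mathfrak a$ in the same way from $G_{1-\theta}$. By ($\ast$),
\[
\dim\mathfrak a+\dim\mathfrak b\ge m(1-\theta)+m(\theta)-4 .
\]
So Lemma~\ref{lem:nak} gives the bound $c+4$, once we verify that $\mathfrak bQ\subset Q$ and that (ii) holds.

Choose $A\in\g_{1-\theta}$ with $A\e_i=\bar\tau_k$. By Lemma~\ref{lem:pos}, $A\bar\tau_k\ne0$. Since $A\e_*=0$, the vectors $\bar\tau_k$ and $\e_*$ are independent.

Let $Y=\bar\Omega_\zeta\in\mathfrak b$. We claim that
\begin{equation}
Y\e_i=0\qquad\text{and}\qquad YQ\subset\kappa\bar\tau_k\subset Q .
\label{equ:shear}
\end{equation}
By Equation~\ref{equ:sheet}, $\zeta_i\in\epsilon^{\theta-v_{k-2}}\m B_i\subset\epsilon^{v_{k-1}}\m B_i$. Let $\xi$ be obtained from $\zeta$ by setting its $i$th component to zero. Then
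\[
\xi\in B\cap\epsilon^{v_{k-1}}\m\D,\qquad \bar\Omega_\xi=Y,
\]
and $\partial_\xi$ kills both $p_i$ and $D\psi(z_i)$. In particular $Y\e_i=0$.

Take $u=a_0\e_i+\sum_ja_j\tau_j+a_*\e_*$ in $T_i\cap\Lambda^{\omega_i}$. By Equation~\ref{equ:level}, both $a_0$ and $w=\sum_ja_j\epsilon^{v_j}b_j$ are integral. It follows that $a_k\tau_k+a_*\e_*\in\epsilon^{-v_{k-1}}\Lambda$. As $\bar\tau_k$ and $\e_*$ are independent, $\ord a_*\ge-v_{k-1}$. Differentiating
\[
Fu=\epsilon^{\omega_i}\bigl(a_0p_i+D\psi(z_i)w\bigr)+a_*\epsilon^{\omega_*}p_*
\]
gives
\[
\nabla_\xi u=(\partial_\xi a_0)\e_i+\sum_ja_j'\tau_j+(\partial_\xi a_*)\e_*,
\qquad\text{where }\ \sum_ja_j'\epsilon^{v_j}b_j=\partial_\xi w\in\epsilon^{v_{k-1}}\m O^k .
\]
Every coefficient other than $a_k'$ lies in $\m$. So $Y\bar u\in\kappa\bar\tau_k$, which proves Equation~\ref{equ:shear}.

Finally we verify (ii). Suppose that $Y\ne0$ and $Y\one\in Q$. Then $Y^2\one=\lambda\bar\tau_k$ for some $\lambda\in\kappa$. Also $Y\bar\tau_k=YA\e_i=AY\e_i=0$, so $Y^3\one=0$. Hence $j=2$ in Equation~\ref{equ:pos}, which now says that, at a generic point,
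\[
\lambda\,\e_*^\top\exp(RA)\,A\e_i>0\qquad\text{for all }R\in\R .
\]
Let $j'$ be the largest integer with $A^{j'}\e_i\ne0$. By Lemma~\ref{lem:pos}, $j'\ge 2$ is even and $\e_*^\top A^{j'}\e_i>0$. So the left side is a polynomial in $R$ of odd degree $j'-1$. It cannot be positive everywhere, and this contradiction proves (ii).
\end{proof}

Both $m$ and $\rho$ are step functions, so Equation~\ref{equ:H} and Lemma~\ref{lem:pair} give
\[
H=\int_0^{1/2}\bigl(m(\theta)+m(1-\theta)\bigr)\,d\theta\le\frac c2+2+\int_0^{1/2}\rho(\theta)\,d\theta\le\frac c2+3 .
\]
Together with $H\le c+1$ and Lemma~\ref{lem:chart}(a), this proves Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem 3}

\begin{proof}
Let $a\in\R^c$. By the equation defining $\Pi$, the squared distance from $(0,a)$ to a point of $\Pi$ with parameter $s$ is
\[
R+\|a\|_2^2+s^{c+1}-2\sum_{l=1}^ca_ls^l .
\]
Up to an additive constant, every monic polynomial of degree $c+1$ in $s$ arises from some $a$.

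The samples almost surely have distinct parameters. Take $j\le\lceil c/2\rceil$ of them, with parameters $s_1,\dots,s_j$, and note that $2j\le c+1$. Choose $L$ with $s+L>0$ on $\Pi$, and choose $a$ to realize the polynomial
\[
(s+L)^{c+1-2j}\prod_{i=1}^j(s-s_i)^2 .
\]
This polynomial vanishes at the chosen samples and is positive at all others. So the chosen samples are exactly the nearest samples to $(0,a)$. Distinct sets of nearest samples belong to distinct Voronoi faces, which gives the lower bound.

If $c\ge3$ we may take $j=2$. Then for any two samples $x$ and $z$ there is a point of $\Vor x$ at which only the constraint of $z$ is tight. Removing that constraint enlarges the cell.
\end{proof}

\end{document}
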